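# EXACT WORST-CASE EXPONENTS FOR ARBITRARY-ORDER BLOCK DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block-wise optimizers for LLM fine-tuning may use any update order that visits every block once per window of $B$ steps. Standard guarantees pay for this freedom with a factor $B$ in the number of windows. We determine the true price on smooth, strongly convex objectives with condition number $\kappa$. For all but countably many $\kappa$ it is $B^{\gamma+o(1)}$, where $\gamma$ is given by an extremal problem for two functions of one real variable. When each block is active during one stretch of each window, we solve this problem and obtain, for every $\kappa>1$,
$$\gamma=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$
For unrestricted orders this value is a lower bound, and $\gamma/(1-\gamma)$ is within absolute constant factors of $\sqrt\kappa-1/\sqrt\kappa$. The upper bounds cover every descent rule with sufficient decrease. The matching lower bounds hold on quadratics.

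## 1 INTRODUCTION

Updating a few layers at a time reduces the memory and runtime of fine-tuning (Luo et al., 2024). ABSignSGD (Anonymous, 2026) also leaves the order open, so that cheap layers can be updated more often than expensive ones. Its only requirement is that no block waits more than $B$ steps. Its guarantee deteriorates linearly in $B$, while its experiments show little sensitivity to the order. This raises the question of what an arbitrary order really costs. Existing theory falls into three families.

**(i) Random orders.** Independent sampling gives a direct expected-decrease bound (Nesterov, 2012), but says nothing about a prescribed schedule.

**(ii) Cyclic orders.** The classical bound loses a factor $N$, the number of blocks (Beck & Tetruashvili, 2013). On quadratics with fixed $\kappa$ the loss is only polylogarithmic (Oswald, 1994; Sun & Hong, 2015). The polynomial gap between cyclic and random orders found by Sun & Ye (2021) uses condition numbers that grow with $N$.

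**(iii) Essentially cyclic orders.** Linear convergence under bounded update intervals goes back to Luo & Tseng (1992). The closest quantitative result is that of Hong et al. (2017), whose contraction per window deteriorates linearly in $B$.

We show that at fixed $\kappa$ the truth is a fractional power of $B$, and we identify the power (Table 1).

**Table 1:** Dependence on $B$ of the worst-case number of windows needed to halve the error. Here $\chi=\sqrt\kappa-1/\sqrt\kappa$.

| Orders | Classical bound | This paper | Exponent |
|---|---|---|---|
| One active stretch per block | $B$ | $B^{\gamma_*+o(1)}$ | $\gamma_*=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$ |
| Unrestricted† | $B$ | $B^{\gamma+o(1)}$ | $\gamma\ge\gamma_*$ and $\frac\chi\pi\le\frac{\gamma}{1-\gamma}\le4\chi$ |

† Exact outside a countable set of $\kappa$. The inequalities hold for the upper and lower exponents at every $\kappa$.

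### 1.1 Contributions

(i) We reduce the worst case over all dimensions, objectives and orders to a problem about a single coordinate. The reduction loses nothing in the exponent.

(ii) We solve the reduced problem for orders with one active stretch per block, which gives the arcsine law above.

(iii) For unrestricted orders, we determine the growth of $\gamma$ as $\kappa\to1$ and of $1-\gamma$ as $\kappa\to\infty$, up to absolute constants.

The proofs borrow several ideas. The upper bound is an integral quadratic constraint in the spirit of Lessard et al. (2016), with a fractional Sobolev multiplier. The lower bound builds a Hessian from Gram matrices, as in Bousselmi et al. (2024), along a helix of von Neumann & Schoenberg (1941). The half-line case of the reduced problem is the angle between past and future studied by Helson & Szegő (1960).

## 2 ALGORITHM CLASS

### 2.1 Problem Setting

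We minimize $f:\mathbb R^d\to\mathbb R$, whose minimum value is $f^*$. The coordinates are partitioned into $N$ blocks of arbitrary sizes. Step $k$ selects a *mask* $S_k\subseteq[N]$ and moves from $x^{k-1}$ to $x^k$, changing only the blocks in $S_k$. ABSignSGD uses $|S_k|=1$.

**Notation:** $[n]=\{1,\dots,n\}$, and $\nabla_Sf$ is the part of the gradient in the blocks of $S$. A *path* is a Lipschitz function on $\mathbb R$ whose derivative has compact support. The letters $C$ and $c_0$ denote positive constants that may change from line to line. They never depend on $B$, $N$ or $d$.

### 2.2 Update Rules and Orders

The main examples of update rules are:

- exact minimization over the active blocks;
- the gradient step $x_S\leftarrow x_S-\nabla_Sf(x)/L$;
- the scaled sign step $x_S\leftarrow x_S-\frac{\|\nabla_Sf(x)\|_1}{Ld_S}\operatorname{sign}(\nabla_Sf(x))$, where $d_S$ is the number of active coordinates.

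Time is divided into consecutive windows of $B$ steps. The class **all** places no restriction on the order beyond Assumption 3.3 below. In the class **burst**, the steps of a window at which a given block is active are consecutive, and different blocks may overlap. This class contains cyclic orders, the repeated block updates of Luo et al. (2024), and schedules that unfreeze and refreeze each layer once per window.

## 3 THEORETICAL ANALYSIS

### 3.1 Assumptions

**Assumption 3.1** (Smoothness and Strong Convexity)**.** *The function $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.*

**Assumption 3.2** (Sufficient Decrease)**.** *For some $b\ge2$, every step satisfies*
$$f(x^{k-1})-f(x^k)\ge\frac{\|\nabla_{S_k}f(x^{k-1})\|^2}{bL}.$$

Exact minimization and gradient steps have $b=2$. Scaled sign steps have $b=2\max_kd_{S_k}$.

**Assumption 3.3** (Bounded Update Interval)**.** *Every block is active at least once in each window.*

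This implies the sliding-window condition of Anonymous (2026) with $2B$ in place of $B$, and that condition with parameter $B$ implies ours.

### 3.2 Convergence Results

A coordinate moves only while it is active, and while it is active its partial derivative is small. The following definition idealizes this property.

**Definition 3.1** (Complementarity constants)**.** *For $0<\alpha<1$ and paths $y,z$, let*
$$\langle y,z\rangle_\alpha=\iint\frac{\langle y'(s),z'(t)\rangle}{|s-t|^{\alpha}}\,ds\,dt,\qquad\|y\|_\alpha^2=\langle y,y\rangle_\alpha .$$
*Scalar paths $x,g$ are* complementary on $E$ *if $x'=0$ almost everywhere outside $E$ and $g=0$ on $E$. Define*
$$c_{\rm all}(\alpha)=\sup\frac{\langle x,g\rangle_\alpha}{\|x\|_\alpha\|g\|_\alpha},$$
*where the supremum is over nonconstant pairs that are complementary on a finite union of compact intervals. Define $c_{\rm burst}(\alpha)$ in the same way, with $E$ a single interval.*

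These constants are compared with the threshold
$$c_\kappa=\frac{2\sqrt\kappa}{\kappa+1}.$$

**Theorem 3.4** (Unified Upper and Lower Bounds)**.** *Let $\mathcal O\in\{{\rm all},{\rm burst}\}$, $\kappa>1$ and $0<\alpha<1$. The constants $C$ below depend only on $\mathcal O$, $\alpha$ and $\kappa$.*

*(a) If $c_{\mathcal O}(\alpha)<c_\kappa$, then under Assumptions 3.1 to 3.3 every window in $\mathcal O$ satisfies*
$$f(x^B)-f^*\le\Big(1-\frac1{C\,b\,B^\alpha}\Big)\big(f(x^0)-f^*\big).$$

*(b) If $c_{\mathcal O}(\alpha)>c_\kappa$, choose either gradient steps or exact minimization. For every large $B$ there are a quadratic satisfying Assumption 3.1, a periodic sequence of windows in $\mathcal O$, and a nonoptimal $x^0$ such that*
$$f(x^{nB})-f^*\ge\exp\Big(-\frac{Cn\log^3B}{B^\alpha}\Big)\big(f(x^0)-f^*\big)\qquad\text{for all }n\ge0.$$
*For $\mathcal O={\rm all}$, every mask can be a single block.*

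Let $W_{\mathcal O}(B,\kappa)$ be the worst-case number of windows needed to halve $f-f^*$, under either of the two rules in part (b). By Theorem 3.4, its exponent in $B$ is the point at which $c_{\mathcal O}$ crosses $c_\kappa$. For burst orders this point is explicit.

**Theorem 3.5** (Arcsine Law)**.** *We have $c_{\rm burst}(\alpha)=\cos(\pi\alpha/2)$. Hence, for every $\kappa>1$,*
$$W_{\rm burst}(B,\kappa)=B^{\gamma_*(\kappa)+o(1)},\qquad\gamma_*(\kappa)=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$
*Moreover, for every $\alpha\in(\gamma_*,1)$, the bound of Theorem 3.4(a) holds under an unrestricted order on any window in which no coordinate reverses direction.*

**Theorem 3.6** (Unrestricted Orders)**.** *The function $c_{\rm all}$ is nonincreasing. Let*
$$\gamma_-=\sup\{\alpha:c_{\rm all}(\alpha)>c_\kappa\},\qquad\gamma_+=\inf\{\alpha:c_{\rm all}(\alpha)<c_\kappa\}.$$
*Then $B^{\gamma_--o(1)}\le W_{\rm all}(B,\kappa)\le B^{\gamma_++o(1)}$, and $\gamma_-=\gamma_+$ for all but countably many $\kappa$. For every $\kappa>1$,*
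$$\gamma_-\ge\gamma_*(\kappa),\qquad\frac\chi\pi\le\frac{\gamma_\pm}{1-\gamma_\pm}\le4\chi,\qquad\text{where }\chi=\sqrt\kappa-\frac1{\sqrt\kappa}.$$

The proofs are in Appendices A to C.

## 4 IMPLICATIONS AND LIMITATIONS

**Size of the effect.** The exponent $\gamma_*$ equals $1/3$ at $\kappa=3$, about $0.61$ at $\kappa=10$, and about $0.87$ at $\kappa=100$. So the order alone can cause a polynomial slowdown on a well-conditioned quadratic, although the classical factor $B$ is never attained at fixed $\kappa$. The quantity $1-\gamma_*=\frac4\pi\arctan\kappa^{-1/2}$ is also the optimal Hölder exponent of Piccinini & Spagnolo (1972) for planar isotropic elliptic equations. We do not use their result.

**What causes it.** The hard orders run bursts on about $\log B$ time scales at once. The iterate follows a fractal curve that stays close to a level set of $f$. The extra updates keep each block's gradient near zero whenever that block is active.

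**What is not proved.** We conjecture that $c_{\rm all}(\alpha)=\cos(\pi\alpha/2)$, which would give the arcsine law for every order. We could not prove this. By Appendix B, a counterexample needs both several active intervals and a change of direction. Our constants depend on $\kappa$, and the results concern descent rules with exact gradients. They do not cover the fixed-step stochastic sign update used in the ABSignSGD experiments.

## 5 CONCLUSION

At a fixed condition number, an arbitrary block order costs a fractional power of the update interval. The power is determined by the angle between two complementary functions in a fractional Sobolev space. This angle gives a closed formula for burst orders and a variational formula for unrestricted ones.

## A PROOF OF THEOREM 3.4

Throughout the appendices, $u=\pi\alpha/2$ and $\hat y(\omega)=\int y(t)e^{-i\omega t}dt$. After rescaling $f$, we take $L=1$ and $\mu=1/\kappa$.

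### A.1 Auxiliary Lemmas

**Lemma A.1.** *For paths $y,z$,*
$$\langle y,z\rangle_\alpha=\alpha(1+\alpha)\iint_{s<t}\frac{\langle y(t)-y(s),z(t)-z(s)\rangle}{(t-s)^{2+\alpha}}\,ds\,dt,\tag{1}$$
$$\|y\|_\alpha^2=\frac{\Gamma(1-\alpha)\sin u}{\pi}\int|\omega|^{\alpha-1}\big\|\widehat{y'}(\omega)\big\|^2d\omega.\tag{2}$$
*Moreover,*
$$\|y(t)-y(s)\|^2\le C|t-s|^\alpha\|y\|_\alpha^2,\qquad\|y\|_\alpha^2\le C\int\big(\|y\|^2+\|y'\|^2\big).\tag{3}$$

*Proof.* For (1), write both differences as integrals of derivatives and use, for $p<q$,
$$\iint_{s<p,\ t>q}(t-s)^{-2-\alpha}\,ds\,dt=\frac{(q-p)^{-\alpha}}{\alpha(1+\alpha)}.$$
The standard Fourier transform
$$\widehat{t_\pm^{-\alpha}}=\Gamma(1-\alpha)|\omega|^{\alpha-1}(\sin u\mp i\cos u\operatorname{sign}\omega)\tag{4}$$
gives (2). The first bound in (3) follows from Fourier inversion and Cauchy–Schwarz, since $\int|e^{i\omega\tau}-1|^2|\omega|^{-1-\alpha}d\omega=C|\tau|^\alpha$. The second follows from $|\omega|^{1+\alpha}\le1+\omega^2$. □

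We also use two published facts.

**Lemma A.2** (Nesterov, 2004, Theorem 2.1.12)**.** *Under Assumption 3.1, if $\xi=x-y$ and $\eta=\nabla f(x)-\nabla f(y)$, then*
$$(\mu+L)\langle\xi,\eta\rangle\ge\mu L\|\xi\|^2+\|\eta\|^2.$$

**Lemma A.3** (Krein, 1947)**.** *Let $M$ be a linear map from a subspace of a Euclidean space $V$ into $V$. Suppose that $\langle Mp,q\rangle=\langle p,Mq\rangle$ and $\|Mp\|\le r\|p\|$ for all $p,q$ in the subspace. Then $M$ extends to a self-adjoint operator on $V$ of norm at most $r$.*

### A.2 Upper Bound

Let $\ell=f(x^0)-f(x^B)$ and $p_k=\|\nabla_{S_k}f(x^{k-1})\|$. For $k\notin[B]$, put $S_k=\varnothing$ and $p_k=0$. Assumption 3.2 gives the first inequality below. Strong convexity and $f(x^k)\le f(x^{k-1})$ give the second:
$$\sum_kp_k^2\le b\ell,\qquad\|x^k-x^{k-1}\|\le2\kappa p_k.\tag{5}$$

Let $X(t)$ interpolate the iterates linearly, and extend it by constants outside $[0,B]$. Put $G(t)=\nabla f(X(t))$. Integrating Lemma A.2 by means of (1) yields
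$$(\mu+L)\langle X,G\rangle_\alpha\ge\mu L\|X\|_\alpha^2+\|G\|_\alpha^2,$$
and therefore
$$\langle X,G\rangle_\alpha\ge c_\kappa\|X\|_\alpha\|G\|_\alpha.\tag{6}$$

Next we make each coordinate exactly complementary. For a coordinate $j$, let $E_j$ be the union of the intervals $[k-1,k]$ over the steps at which $j$ is active. Define
$$e_j(t)=\big(1-\operatorname{dist}(t,E_j)\big)_+G_j(t),\qquad\widetilde G=G-e.$$
Then $X_j$ and $\widetilde G_j$ are complementary on $E_j$. For a burst order, $E_j$ is one interval.

On $(k-1,k)$, the vector $e$ is supported on $S_{k-1}\cup S_k\cup S_{k+1}$. Smoothness and (5) show that, almost everywhere on this interval,
$$\|e(t)\|+\|e'(t)\|\le C(p_{k-1}+p_k+p_{k+1}).$$
By (3) and (5),
$$\|e\|_\alpha^2+\|e(0)\|^2\le Cb\ell.\tag{7}$$

Write $c=c_{\mathcal O}(\alpha)$. Applying Definition 3.1 to each coordinate, followed by Cauchy–Schwarz, gives $\langle X,\widetilde G\rangle_\alpha\le c\|X\|_\alpha\|\widetilde G\|_\alpha$. Together with (6), this gives
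$$c_\kappa\|X\|_\alpha\|G\|_\alpha\le c\|X\|_\alpha\big(\|G\|_\alpha+\|e\|_\alpha\big)+\|X\|_\alpha\|e\|_\alpha .$$
Hence $\|G\|_\alpha\le2\|e\|_\alpha/(c_\kappa-c)$. This also holds when $X$ is constant, because $G$ is then constant. By (7), $\|\widetilde G\|_\alpha^2\le Cb\ell$.

By Assumption 3.3, each $\widetilde G_j$ vanishes somewhere in $[0,B]$. So (3) gives $\widetilde G_j(0)^2\le CB^\alpha\|\widetilde G_j\|_\alpha^2$. Summing over $j$ and using (7),
$$2\mu\big(f(x^0)-f^*\big)\le\|G(0)\|^2\le CbB^\alpha\ell .$$
This proves part (a). □

### A.3 Lower Bound

Fix a pair $x,g$ from the definition of $c_{\mathcal O}(\alpha)$ whose normalized inner product exceeds $c_\kappa$. Restrict $x'$ to the points at distance at least $\delta$ from the complement of $E$. For small $\delta>0$ the strict inequality persists, by dominated convergence. Call the smaller set $E$ again. Now $g$ vanishes within distance $\delta$ of $E$.

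Choose $R$ so that $[-R,R]$ contains $E$ and the support of $g'$. Scale $g$ so that $\|g\|_\alpha=\sqrt{\mu L}\,\|x\|_\alpha$. Then
$$F:=(\mu+L)\langle x,g\rangle_\alpha-\mu L\|x\|_\alpha^2-\|g\|_\alpha^2>0.$$
Let $T$ be a large integer. Constants below depend on this fixed pair, but not on $T$.

**Step 1: all translates and dilates of the pair.** Work in $L^2(|h|^{\alpha-1}da\,dh)$, with $a\in\mathbb R$ and $h\ne0$. For $k\in[T]$, define
$$\xi_k^0(a,h)=x\Big(\frac{k-a}h\Big)-x\Big(\frac{k-1-a}h\Big),\qquad\eta_k^0(a,h)=g\Big(\frac{k-a}h\Big)-g\Big(\frac{k-1-a}h\Big).$$
Write these differences as integrals of derivatives over times $s$ and $t$. For $s\ne t$, substitute $v=(s-a)/h$ and $w=(t-a)/h$. Then $h=(s-t)/(v-w)$ and $da\,dh=h^2|v-w|^{-1}dv\,dw$, so
$$\langle\xi_k^0,\eta_l^0\rangle=\langle x,g\rangle_\alpha K_{kl},\qquad K_{kl}=\int_{k-1}^k\int_{l-1}^l|s-t|^{\alpha-1}dt\,ds.\tag{8}$$
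The same calculation with absolute values justifies Fubini's theorem. Likewise, the Gram matrices of $(\xi_k^0)$ and $(\eta_k^0)$ are $\|x\|_\alpha^2K$ and $\|g\|_\alpha^2K$. In particular $K\succeq0$. Its diagonal is constant, and its entries sum to $2T^{1+\alpha}/(\alpha(1+\alpha))$.

**Step 2: replacing the small scales.** Discard the region $|h|<1/\delta$. The three Gram matrices of the discarded parts have bounded entries, which vanish when $|k-l|>2R/\delta+2$. Their operator norms are therefore at most $C$.

The retained region corresponds to $|v-w|\le\delta|s-t|$. This condition is symmetric in $s$ and $t$, so the retained cross-Gram matrix is still symmetric.

Let $m=(L+\mu)/2$ and $r=(L-\mu)/2$. Append $T$ new coordinates. Append $\lambda$ times the $k$-th new unit vector to the truncated $\xi^0_k$, and $\lambda m$ times that vector to the truncated $\eta^0_k$. Call the results $\xi_k$ and $\eta_k$. For $\xi=\sum\theta_k\xi_k$ and $\eta=\sum\theta_k\eta_k$, we have
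$$(\mu+L)\langle\xi,\eta\rangle-\mu L\|\xi\|^2-\|\eta\|^2\ge F\,\theta^\top K\theta+(\lambda^2r^2-C)\|\theta\|^2 .$$
Fix a large constant $\lambda$. Then
$$\|\eta-m\xi\|\le r\|\xi\|,\qquad\langle\xi_k,\eta_l\rangle=\langle\xi_l,\eta_k\rangle,\tag{9}$$
$$\|\xi_k\|^2\le C,\qquad\Big\|\sum_k\xi_k\Big\|^2\ge c_0T^{1+\alpha}.\tag{10}$$

**Step 3: blocks and masks.** For a retained point $(a,h)$, choose $j\ge0$ with $2^j\le\delta|h|<2^{j+1}$. The cells of level $j$ are the intervals $[2^j(n-1),2^jn]$, $n\in\mathbb Z$. Let $J(a,h)$ be the set of $k\in[T]$ for which $[k-1,k]$ lies in a cell of level $j$ that meets $a+hE$. Then
$$k\notin J(a,h)\ \Rightarrow\ \xi_k(a,h)=0,\qquad k\in J(a,h)\ \Rightarrow\ g\Big(\frac{k-a}h\Big)=0.\tag{11}$$
The second implication holds because $k$ is within $2^j\le\delta|h|$ of $a+hE$.

Discard the points with $J=\varnothing$. Every $\xi_k$ vanishes there, so (9) and (10) remain valid. Form one block from each set of points sharing the same $J$. Form one more block from each appended coordinate, with $J=\{k\}$ for the $k$-th. The space of a block is the span of the restrictions of all $\xi_k$ and $\eta_k$ to it. Let $V$ be the orthogonal sum of these finite-dimensional spaces.

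Write $J_i$ for the set attached to block $i$, and put $S_k=\{i:k\in J_i\}$. If $E$ is an interval, then so is every $J_i$.

The set $a+hE$ lies within a bounded number of consecutive cells of level $j$. So each level contributes a bounded number of sets $J$ containing a given $k$. All levels with $2^j\ge T$ contribute only $J=[T]$. Therefore
$$|S_k|\le C\log T.\tag{12}$$

**Step 4: the quadratic.** By (9), the map $\xi_k\mapsto\eta_k-m\xi_k$ is well defined and satisfies the hypotheses of Lemma A.3. Extend it and add $mI$. This gives a self-adjoint operator $A$ on $V$ with $\mu I\preceq A\preceq LI$ and $A\xi_k=\eta_k$. Let $f(z)=\frac12\|z\|_A^2=\frac12\langle z,Az\rangle$.

Put $k_i=\min J_i$. Choose $z_0$ so that block $i$ of $Az_0$ equals block $i$ of $-\sum_{l\le k_i}\eta_l$, for every $i$. Let $z_k=z_0+\sum_{l\le k}\xi_l$.

By (11), $z_k-z_{k-1}$ is supported on $S_k$. For $k\in J_i$, block $i$ of $Az_k$ is block $i$ of $\sum_{k_i<l\le k}\eta_l$. For an appended coordinate this sum is empty. For any other block it telescopes to $g((k-a)/h)-g((k_i-a)/h)$, which is zero by (11).

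Thus $z_k=P_kz_{k-1}$, where $P_k$ is exact minimization over $S_k$. This map is an $A$-orthogonal projection. By (10),
$$\|z_0\|_A^2-\|z_T\|_A^2=\sum_k\|\xi_k\|_A^2\le CT,\qquad4\|z_0\|_A^2\ge\|z_T-z_0\|_A^2\ge c_0T^{1+\alpha}.$$
Consequently
$$\|P_T\cdots P_1\|_A\ge1-CT^{-\alpha}.\tag{13}$$

**Step 5: the prescribed rule.** We replace each $P_k$ by a product $\widetilde P_k$ of allowed steps with $\|\widetilde P_k-P_k\|_A\le T^{-2}$. It suffices to reduce the gap to the minimum over $S_k$ by a factor $T^{-4}$.

For burst orders, $O(\log T)$ repetitions of the mask $S_k$ achieve this.

For single-block orders, sweep cyclically through $S_k$. Suppose a sweep decreases $f$ by $\ell$. Its steps lie in distinct blocks, so (5) shows that it stays within distance $C\sqrt\ell$ of its start. The initial gradient on $S_k$ therefore has squared norm at most $C|S_k|\ell$. Each sweep thus contracts the gap by a factor $1-1/(C|S_k|)$. By (12), $O(\log^3T)$ single-block steps suffice.

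Take $T=\lfloor c_0B/\log^3B\rfloor$, and repeat the last step until the window has length $B$. This window belongs to $\mathcal O$. Every step is an $A$-self-adjoint linear contraction. So by (13), the operator $\Pi$ of the window satisfies
$$\|\Pi\|_A\ge1-CT^{-\alpha}-T^{-1}.$$

The reversed window also belongs to $\mathcal O$, and its operator is the $A$-adjoint $\Pi^*$. Alternate the two windows, starting from a top eigenvector of $\Pi^*\Pi$. After an even number $n$ of windows, $f$ has been multiplied by exactly $\|\Pi\|_A^{2n}$. Odd $n$ follows because $f$ never increases. This proves part (b). □

## B PROOF OF THEOREM 3.5

### B.1 A Group of Isometries

Let $U_\beta$ multiply the Fourier transform of $y'$ by $e^{-i\beta\operatorname{sign}\omega}$. By (2), these operators form a group of isometries of the completed space of paths modulo constants. By (4),
$$\langle U_\beta y,z\rangle_\alpha=\iint y'(s)z'(t)\,k_\beta(t-s)\,ds\,dt,\qquad k_\beta(\tau)=\frac{\cos(u-\beta\operatorname{sign}\tau)}{\cos u}\,|\tau|^{-\alpha}.\tag{14}$$
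In particular, if the support of $y'$ lies to the left of that of $z'$, then
$$\langle U_\beta y,z\rangle_\alpha=\frac{\cos(u-\beta)}{\cos u}\,\langle y,z\rangle_\alpha.\tag{15}$$

### B.2 One Interval

**Upper bound.** Let $E$ be an interval. Write $g=g_1+g_2$, with $g_1$ supported to the left of $E$ and $g_2$ to the right. Put $\Psi=U_ug_1+U_{-u}g_2$.

By (15) with $\beta=u$,
$$\langle x,g\rangle_\alpha=\cos u\,\langle x,\Psi\rangle_\alpha .$$
By (15) with $\beta=2u$,
$$\langle U_ug_1,U_{-u}g_2\rangle_\alpha=\langle U_{2u}g_1,g_2\rangle_\alpha=\langle g_1,g_2\rangle_\alpha .$$
Hence $\|\Psi\|_\alpha=\|g\|_\alpha$. Cauchy–Schwarz gives $c_{\rm burst}(\alpha)\le\cos u$.

**Lower bound.** Take $E=[1,R]$ and $x'(t)=t^{\alpha/2-1}\mathbf 1_E(t)$. Let $g'(t)=x'(-t)$, with $g=0$ on $[-1,\infty)$. Passing to logarithmic variables shows that, as $R\to\infty$,
$$\frac{\|x\|_\alpha^2}{\log R}=\frac{\|g\|_\alpha^2}{\log R}\to\int_{\mathbb R}\Big|2\sinh\frac v2\Big|^{-\alpha}dv=\frac{2\,\Gamma(\alpha/2)\Gamma(1-\alpha)}{\Gamma(1-\alpha/2)},$$
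$$\frac{\langle x,g\rangle_\alpha}{\log R}\to\int_{\mathbb R}\Big(2\cosh\frac v2\Big)^{-\alpha}dv=\frac{\Gamma(\alpha/2)^2}{\Gamma(\alpha)} .$$
By Euler's reflection formula, the ratio of the second limit to the first is $\sin2u/(2\sin u)=\cos u$.

Finally, $\cos(\pi\gamma_*/2)=c_\kappa$. Theorem 3.4 now gives the formula for $W_{\rm burst}$.

### B.3 Monotone Coordinates

Let $E$ be any finite union of intervals, and suppose $x'\ge0$. The case $x'\le0$ follows by changing the signs of both paths. Write $g=g^+-g^-$ for the positive and negative parts, and put $\Psi=U_{-u}g^+-U_ug^-$.

Since $g^\pm$ vanish on $E$, integration by parts in (14) gives
$$\langle U_\beta x,g^\pm\rangle_\alpha=-\iint x'(s)\,g^\pm(t)\,k_\beta'(t-s)\,ds\,dt .$$
Away from zero, $-\cos u\,k_{-u}'\le-k_0'\le-\cos u\,k_u'$. Therefore $\langle x,g\rangle_\alpha\le\cos u\,\langle x,\Psi\rangle_\alpha$.

Since $g^+g^-=0$, two integrations by parts give
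$$\langle U_\beta g^+,g^-\rangle_\alpha=-\iint g^+(s)\,g^-(t)\,k_\beta''(t-s)\,ds\,dt .$$
All these integrals converge, and the boundary terms vanish, because $g$ is bounded and Lipschitz and $0<\alpha<1$.

Away from zero we have $k_{-2u}''\le k_0''$, because $\cos3u/\cos u=4\cos^2u-3\le1$. Hence
$$\|\Psi\|_\alpha^2=\|g^+\|_\alpha^2+\|g^-\|_\alpha^2-2\langle U_{-2u}g^+,g^-\rangle_\alpha\le\|g\|_\alpha^2 .$$
Thus $\langle x,g\rangle_\alpha\le\cos u\,\|x\|_\alpha\|g\|_\alpha$. If no coordinate reverses direction, Appendix A.2 therefore applies with $c=\cos u$. □

## C PROOF OF THEOREM 3.6

**Lemma C.1.** *For $c=c_{\rm all}(\alpha)$, we have $c<1$ and*
$$\frac{c}{\sqrt{1-c^2}}\le\frac{8(1-\alpha)}{\alpha}.$$

*Proof.* We use (1) and drop the factor $\alpha(1+\alpha)$, which does not affect $c$. Call the components of $\mathbb R\setminus E$ *gaps*. Let $D$ be the part of $\|g\|_\alpha^2$ that comes from pairs of points in the same gap, and let $D'$ be the rest. For $t$ in a gap, let $d_\pm(t)$ be its distances to the two endpoints, possibly infinite. Put
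$$H=\int_{\mathbb R\setminus E}g^2\,\big(d_-^{-1-\alpha}+d_+^{-1-\alpha}\big)\,dt .$$

*A Hardy inequality.* This step is a form of the inequality of Bogdan & Dyda (2011). Consider a gap $(0,l)$ with $l\le\infty$, and let $\nu(g)^2=\int_0^lg^2t^{-1-\alpha}dt$. For $0<\rho<1$ we have $\nu(g(\rho\,\cdot))\le\rho^{\alpha/2}\nu(g)$. By the triangle inequality,
$$\nu\big(g-g(\rho\,\cdot)\big)\ge(1-\rho^{\alpha/2})\,\nu(g)\ge\tfrac\alpha2(1-\rho)\,\nu(g).$$
Substituting $s=\rho t$, the contribution of this gap to $D$ is
$$\int_0^1\frac{\nu(g-g(\rho\,\cdot))^2}{(1-\rho)^{2+\alpha}}\,d\rho\ge\frac{\alpha^2}{4(1-\alpha)}\,\nu(g)^2 .$$
Apply this at each finite endpoint of each gap, and sum. We obtain
$$H\le8(1-\alpha)\alpha^{-2}D.\tag{16}$$

*First estimate.* The bound $(g(t)-g(s))^2\le2g(t)^2+2g(s)^2$ gives $D'\le2H/(1+\alpha)$. Since $x$ is constant on each gap, $\langle x,g\rangle_\alpha^2\le\|x\|_\alpha^2D'$. Using $\|g\|_\alpha^2=D+D'$ and (16), we get $c<1$ and
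$$\frac{c^2}{1-c^2}\le\frac{16(1-\alpha)}{(1+\alpha)\alpha^2}.$$
This proves the lemma for $\alpha\le0.85$, where $4/\sqrt{1-\alpha^2}<8$.

*Second estimate.* Let $d=\min(d_-,d_+)$ and $\Delta_\tau(t)=2x(t)-x(t+\tau)-x(t-\tau)$. In a gap, $\Delta_\tau(t)=0$ for $\tau<d(t)$. So (1) gives
$$\langle x,g\rangle_\alpha=\int_{\mathbb R\setminus E}g(t)\int_{d(t)}^\infty\frac{\Delta_\tau(t)}{\tau^{2+\alpha}}\,d\tau\,dt .$$
The parallelogram law gives
$$\int_{\mathbb R}\int_0^\infty\frac{\Delta_\tau(t)^2}{\tau^{2+\alpha}}\,d\tau\,dt=(4-2^{1+\alpha})\|x\|_\alpha^2\le4(\ln2)(1-\alpha)\|x\|_\alpha^2 .$$
Applying Cauchy–Schwarz in $\tau$ and then in $t$,
$$\langle x,g\rangle_\alpha^2\le\frac{H}{1+\alpha}\cdot4(\ln2)(1-\alpha)\|x\|_\alpha^2 .$$
By (16),
$$c\le\sqrt{\frac{32\ln2}{1+\alpha}}\;\frac{1-\alpha}{\alpha}.$$
For $\alpha\ge0.85$ this gives $c\le3.5(1-\alpha)/\alpha\le0.62$, and the lemma follows. □

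**Completion of the proof.** Suppose that $\alpha<\alpha'$ and $c_{\rm all}(\alpha)<c_{\rm all}(\alpha')$. Choose $\kappa$ with $c_\kappa$ strictly between these two values. Theorem 3.4 then gives both $W_{\rm all}=O(B^\alpha)$ and $W_{\rm all}=\Omega(B^{\alpha'}/\log^3B)$, a contradiction. So $c_{\rm all}$ is nonincreasing.

The bounds on $W_{\rm all}$ follow from Theorem 3.4. If $\gamma_-<\gamma_+$, then $c_{\rm all}$ equals $c_\kappa$ on an open interval. Different $\kappa$ give disjoint intervals, so this happens for at most countably many $\kappa$.

Since $c_{\rm all}\ge c_{\rm burst}$, we have $\gamma_-\ge\gamma_*$. Also,
$$\frac\chi2=\tan\frac{\pi\gamma_*}2\le\frac\pi2\cdot\frac{\gamma_*}{1-\gamma_*},$$
which gives the lower bound $\chi/\pi$.

Finally, $c_\kappa/\sqrt{1-c_\kappa^2}=2/\chi$. By Lemma C.1, $c_{\rm all}(\alpha)<c_\kappa$ whenever $\alpha/(1-\alpha)>4\chi$. Hence $\gamma_+/(1-\gamma_+)\le4\chi$. □
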